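\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\no}[1]{\|#1\|_1}

\title{An Elementary Proof of the Minimax Rate for the\\
Division Kernel of a Size-Structured Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cells divide at rate $R$ and share their content in proportions drawn from an
unknown density $h$. Hoang estimated $h$ from the divisions seen up to time $T$,
using a kernel estimator with a Goldenshluger--Lepski bandwidth, and obtained an
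oracle inequality together with upper and lower minimax bounds. We give short,
self-contained proofs of these results for the same estimator. A sixth moment,
bounded by counting the edges of a spanning forest, takes the place of Talagrand's
inequality, and the lower bound follows from the inequalities of Bessel and
Cauchy--Schwarz. The argument also removes the logarithmic gap between the two
bounds for a population started from a single cell.
\end{abstract}

\section{Introduction}

When a cell divides, its content is passed on to its two daughters in random
proportions $\Gamma$ and $1-\Gamma$. The density $h$ of $\Gamma$, called the
division kernel, measures how unequal this inheritance is. Hoang \cite{Hoang}
studied the estimation of $h$ when a population issued from $N_0$ cells, dividing
at a constant rate $R$, is fully observed on $[0,T]$. The main results of that
paper (Theorems~3 and~4; we refer throughout to the arXiv version) concern the mean
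integrated squared error over a H\"older class of smoothness $\beta$. No estimator
has a worst-case error of smaller order than $\exp(-\frac{2\beta}{2\beta+1}RT)$,
and a kernel estimator tuned by the method of Goldenshluger and Lepski \cite{GL}
attains this order without knowing $\beta$, up to a factor
$(RT)^{2\beta/(2\beta+1)}$ when $N_0=1$.

The hard step in the upper bound is to control the stochastic error for all
bandwidths at once, with a threshold only $1+\epsilon$ times its typical size.
Following Doumic \textit{et al.} \cite{DHRR}, Hoang does this with Talagrand's
inequality, a weighted union bound and an integration of tails. The other
nonasymptotic treatments known to us rest on tools of similar depth. Goldenshluger
and Lepski \cite{GL} use uniform bounds for norms of empirical processes, and
Lacour and Massart \cite{LM} use the Klein--Rio form of Talagrand's inequality. For
related selection rules, Lerasle \textit{et al.} \cite{LMR} and Lacour
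\textit{et al.} \cite{PCO} use exponential inequalities for $U$-statistics. The
lower bound of \cite{Hoang} combines the Varshamov--Gilbert lemma, a theorem of
Fano type, Girsanov's theorem and It\^o's formula.

None of these tools is needed here. For $n$ observations and bandwidth $1/m$, we
expand $n$ times the squared stochastic error as a double sum. Its diagonal part is
deterministically at most $m\nt{K}^2+O(1)$, where $K$ is the smoothing kernel, and
this leaves a margin of order $\epsilon m$ below the threshold. A direct count
shows that the off-diagonal part has sixth moment $O(m^3)$. Its expected excess
over the margin is therefore $O(m^3/m^5)$, which is summable in $m$. For the lower
bound, we condition on the genealogy and use the hypercube method of Assouad
\cite{Assouad}, which we carry out in full. Finally, we balance bias and variance
\emph{before} averaging over the number of divisions, and this removes the extra
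factor for $N_0=1$. The price of the moment method is a large numerical constant,
and it gives no exponential deviation bound.

The ingredients have a long history. The degenerate $U$-statistic inside the
integrated squared error was studied by Hall \cite{Hall}. Stone \cite{Stone} and
Marron and H\"ardle \cite{MH} combined high moments with a sum over bandwidths to
obtain asymptotic results, and our argument is a nonasymptotic use of that idea.
Proposition~4.1 of \cite{LMR} is a close relative, in probability, of our
Proposition~\ref{prop:uniform}. Our Lemma~\ref{lem:six} could be deduced from the
much deeper moment inequalities of Gin\'e \textit{et al.} \cite{GLZ}. We prove it
by integrating along a spanning forest, a familiar device for subgraph counts (see
\cite{Penrose}). The deterministic comparison of estimators is that of \cite{GL},
as used in \cite{DHRR,Hoang}. The Taylor bound on the bias and the use of the
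Hellinger affinity are classical (see \cite{Tsybakov}).

Section~2 presents the model, the estimator and the results.
Theorems~\ref{th:oracle}, \ref{th:upper} and~\ref{th:lower} correspond to
Theorems~2, 3 and~4 of \cite{Hoang}, and a remark after each one makes explicit the
conventions that the statement requires. All proofs are in Section~3.

\bigskip
\textbf{Notation}\quad We write $\|\cdot\|_q$ for the norm of $\mathbb{L}^q(\R)$,
$\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb{L}^2(\R)$, $\star$
for convolution, and $x_+=\max(x,0)$. A \emph{division kernel} is a probability
density $h$ on $\R$ that vanishes outside $(0,1)$ and satisfies $h(x)=h(1-x)$.

\section{Microscopic model and kernel estimator of $h$}

\subsection{The model}

The population starts from a deterministic number $N_0\ge1$ of cells. Sizes grow at
speed $\alpha>0$, and the cells divide independently at rate $R>0$. At the $i$th
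division, the daughters receive the fractions $\Gamma_i$ and $1-\Gamma_i$ of the
size of their mother. The $\Gamma_i$ are independent, and their common density is a
division kernel $h$.

Let $W$ record the initial sizes, the division times in $[0,T]$, and which cell
divides at each of these times. The number $M_T$ of divisions in $[0,T]$ is a
function of $W$, and the whole history up to time $T$ is a function of
$(W,\Gamma_1,\dots,\Gamma_{M_T})$. Because sizes have no effect on the division
rate,
\begin{equation}\label{eq:indep}
W\text{ is independent of }(\Gamma_i)_{i\ge1},\text{ and its law does not depend on }h.
\end{equation}
The descendants of one initial cell form a Yule process, so their number at time
$T$ is geometric \cite[Section~5.3]{Ross}. Thus $M_T=\sum_{i=1}^{N_0}(G_i-1)$,
where the $G_i$ are independent and
\[
\Prob(G_i=j)=p(1-p)^{j-1}\quad(j\ge1),\qquad p=e^{-RT}.
\]
As in \cite{Hoang}, put
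\[
\varrho(T)^{-1}=\frac{RT\,e^{-RT}}{1-e^{-RT}}\ \text{ if }N_0=1,
\qquad \varrho(T)^{-1}=e^{-RT}\ \text{ if }N_0>1.
\]
In both cases $e^{-RT}\le\varrho(T)^{-1}$.

\begin{proposition}\label{prop:M}
For every $T>0$, every integer $n_0\ge0$ and every $s\in(0,1)$:
\begin{itemize}
\item[i)] $\E[(1+M_T)^{-1}\mid M_T\ge n_0]\le\varrho(T)^{-1}$;
\item[ii)] $\E[(1+M_T)^{-s}\mid M_T\ge n_0]\le e^{-sRT}/(1-s)$;
\item[iii)] $\E[M_T]\le\E[M_T\mid M_T\ge1]\le N_0e^{RT}$.
\end{itemize}
\end{proposition}

\subsection{Estimation of the division kernel}

\noindent\textbf{Data and construction of the estimator}\\[6pt]
Fix $\epsilon>0$, $\delta>0$ and $K\in\mathbb{L}^1(\R)\cap\mathbb{L}^2(\R)$ with
$\int K=1$. For $\ell>0$ let $K_\ell=\ell^{-1}K(\cdot/\ell)$. On the event
$\{M_T=n\}$, $n\ge1$, the kernel estimator and its stochastic error are
\[
\hat h_\ell=\frac1n\sum_{i=1}^nK_\ell(\cdot-\Gamma_i),
\qquad Z_\ell=\hat h_\ell-K_\ell\star h .
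\]
The bandwidth is chosen in a prescribed nonempty set
\[
H_n\subset\{1/m:\ m=1,\dots,\Delta_n\},
\qquad \Delta_n=\max(1,\lfloor\delta n\rfloor).
\]
The next proposition is the step for which \cite{Hoang} uses Talagrand's inequality.

\begin{proposition}\label{prop:uniform}
Let $h$ be bounded and, on $\{M_T=n\}$, let
\[
S=\max_{\ell\in H_n}\Big(\nt{Z_\ell}-\frac{(1+\epsilon)\nt K}{\sqrt{n\ell}}\Big)_+ .
\]
Then $\E[S^2\mid M_T=n]\le C_*/n$ for all $n\ge1$, where $C_*$ depends only on
$\delta$, $\epsilon$, $\no K$, $\nt K$ and an upper bound for $\|h\|_\infty$.
\end{proposition}

\noindent\textbf{Adaptive estimation of $h$}

\begin{definition}\label{def:GL}
Let $\chi=(1+\epsilon)(1+\no K)$. On $\{M_T=n\}$, $n\ge1$, set
\[
V(\ell)=\frac{\chi\nt K}{\sqrt{n\ell}},\qquad
A(\ell)=\max_{\ell'\in H_n}
\big(\nt{K_\ell\star\hat h_{\ell'}-\hat h_{\ell'}}-V(\ell')\big)_+ .
\]
Let $\hat\ell$ be a minimizer of $A+V$ over $H_n$, and let
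$\hat h=\hat h_{\hat\ell}$. On $\{M_T=0\}$, let $\hat h=0$.
\end{definition}

This is the estimator of \cite{Hoang} whenever the latter is defined, that is,
when $\lfloor\delta M_T\rfloor\ge1$.

\begin{theorem}\label{th:oracle}
Let $h$ be bounded. For all $T>0$ and $n\ge1$,
\begin{equation}\label{eq:oracle-n}
\E\big[\nt{\hat h-h}^2\mid M_T=n\big]\le27\chi^2
\Big(\min_{\ell\in H_n}\Big\{\nt{K_\ell\star h-h}^2+\frac{\nt K^2}{n\ell}\Big\}
+\frac{C_*}{n}\Big).
\end{equation}
Consequently, if $n_0\ge1$ and $H\subset H_n$ for all $n\ge n_0$, then
\begin{equation}\label{eq:oracle-T}
\E\big[\nt{\hat h-h}^2\mid M_T\ge n_0\big]\le
C_1\inf_{\ell\in H}\Big\{\nt{K_\ell\star h-h}^2+\frac{\nt K^2}{\ell\,\varrho(T)}\Big\}
+\frac{C_2}{\varrho(T)},
\end{equation}
with $C_1=54\chi^2$ and $C_2=C_1C_*$.
\end{theorem}

\begin{remark}
The oracle inequality of \cite{Hoang} treats $H$ as fixed, while assuming that
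$M_T>0$ and that $1/\ell\le\lfloor\delta M_T\rfloor$ for all $\ell\in H$. These
assumptions describe an event $\{M_T\ge n_0\}$, which \eqref{eq:oracle-T} displays.
\end{remark}

Rates of convergence require regularity of $h$ and $K$. In the next two
definitions, $\lfloor\beta\rfloor$ may be read either as the integer part of
$\beta$ or, as in \cite{Tsybakov}, as the largest integer strictly below $\beta$.
The proofs are the same.

\begin{definition}
Let $\beta,L>0$, $k=\lfloor\beta\rfloor$, and let $I$ be $\R$ or $(0,1)$. The class
$\Hol_I(\beta,L)$ consists of the division kernels $h$ that are $k$ times
differentiable on $I$ and satisfy
\[
|h^{(k)}(x)-h^{(k)}(y)|\le L|x-y|^{\beta-k}\qquad(x,y\in I,\ x\ne y).
\]
\end{definition}

\begin{definition}
The kernel $K$ has order $\beta^*>0$ if $\int|u|^{\beta^*}|K(u)|\,du<\infty$ and
$\int u^jK(u)\,du=0$ for $1\le j\le\lfloor\beta^*\rfloor$.
\end{definition}

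\begin{theorem}\label{th:upper}
Let $K$ have order $\beta^*$, and let $0<\beta<\beta^*$ and $L>0$. Let $H_n$ be the
full grid $\{1/m:1\le m\le\Delta_n\}$, or any subset of it that retains the points
of the form $2^{-j}$. Then, for all $N_0\ge1$ and $T>0$,
\[
\sup_{h\in\Hol_\R(\beta,L)}\E\nt{\hat h-h}^2
\le C_3\exp\Big(-\frac{2\beta}{2\beta+1}RT\Big)
\le C_3\,\varrho(T)^{-\frac{2\beta}{2\beta+1}},
\]
where $C_3$ depends only on $\delta$, $\epsilon$, $K$, $\beta$ and $L$. The same
bound holds conditionally on $M_T\ge1$.
\end{theorem}

\begin{remark}
The only property of the grid that we use is that $H_n$ has a point within a
constant factor of $n^{-1/(2\beta+1)}$. Some condition of this kind is necessary, as
$H_n=\{1\}$ shows, and it is implicit in the optimization over $\ell$ in
\cite{Hoang}.
\end{remark}

\begin{theorem}\label{th:lower}
Let $\beta,L>0$, and let either $I=(0,1)$, or $I=\R$ with $\Hol_\R(\beta,L_0)$
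nonempty for some $L_0<L$. There is $C_4>0$, depending only on $\beta$, $L$, $I$
and $N_0$, such that for every $T>0$ and every estimator $\tilde h$ based on the
history up to time $T$,
\[
\sup_{h\in\Hol_I(\beta,L)}\E\nt{\tilde h-h}^2
\ge C_4\exp\Big(-\frac{2\beta}{2\beta+1}RT\Big).
\]
The same bound holds conditionally on $M_T\ge1$.
\end{theorem}

\begin{remark}
In \cite{Hoang}, the upper bound uses the H\"older condition on $\R$. The lower
bound perturbs the uniform density and checks the condition on $(0,1)$, so it is
the case $I=(0,1)$ above, where $L>0$ is arbitrary. The case $I=\R$ puts both bounds
on the same class. It covers every radius for which this class is nonempty, except
the smallest one, where the bound can fail. Indeed, for $\beta<1$ every
$h\in\Hol_\R(\beta,L)$ satisfies $h(x)\le L\min(x,1-x)^\beta$ on $(0,1)$. The class
is therefore empty for $L<2^\beta(\beta+1)$, and has a single element for
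$L=2^\beta(\beta+1)$.
\end{remark}

By Theorems~\ref{th:upper} and~\ref{th:lower}, $\hat h$ attains the minimax rate
adaptively for every $N_0\ge1$, with no logarithmic loss.

\section{Proofs}

By \eqref{eq:indep}, given $M_T=n$ the variables $\Gamma_1,\dots,\Gamma_n$ are
independent with density $h$. In Section~\ref{sec:uniform} we therefore treat $n$
as fixed and omit the conditioning.

\subsection{Proof of Proposition \ref{prop:M}}

Conditioning on $\{M_T\ge n_0\}$ can only lower the mean of a decreasing function
of $M_T$, so we may take $n_0=0$.

\textit{i)} If $N_0=1$, the mean is
$\sum_{j\ge1}p(1-p)^{j-1}/j=p\log(1/p)/(1-p)$. If $N_0>1$, then
$1+M_T\ge G_1+G_2-1$. The last variable equals $j$ with probability
$jp^2(1-p)^{j-1}$, so its inverse has mean $p$.

\textit{ii)} Each value of $G_1$ has probability at most $p$, so
$\Prob(pG_1\le u)\le u$ for $u>0$. Thus $p(1+M_T)\ge pG_1$ is stochastically larger
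than a uniform variable on $(0,1)$, and
$\E[(1+M_T)^{-s}]\le p^s\int_0^1u^{-s}\,du$.

\textit{iii)} We have
$\E[M_T\mid M_T\ge1]=\E[M_T]/\Prob(M_T\ge1)=N_0(p^{-1}-1)/(1-p^{N_0})\le N_0/p$.
\qed

\subsection{Proof of Proposition \ref{prop:uniform}}\label{sec:uniform}

\begin{lemma}\label{lem:six}
Let $1\le m\le(1+\delta)n$, and let $g$ be a symmetric measurable function such
that, for all $x,y$,
\[
\E g(x,\Gamma_1)=0,\qquad \E|g(x,\Gamma_1)|\le\kappa,\qquad |g(x,y)|\le\kappa m .
\]
Then $U=\frac1n\sum_{1\le i\ne j\le n}g(\Gamma_i,\Gamma_j)$ satisfies
$\E U^6\le6^{13}(1+\delta)^4\kappa^6m^3$.
\end{lemma}

\begin{proof}
Expand $n^6\,\E U^6$ as a sum of terms
$\E\prod_{r=1}^6g(\Gamma_{i_r},\Gamma_{j_r})$. View each term as a loopless
multigraph whose six edges are the pairs $\{i_r,j_r\}$ and whose vertices are the
indices that occur. Say it has $v$ vertices and $c$ connected components. If an
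index occurs only once, integrating over the corresponding variable shows that the
term is zero. Otherwise $v\le6$, and $c\le3$ because each component has at least
two vertices.

Choose a spanning tree in each component. These trees have $v-c$ edges in total.
Bound each of the other $6-v+c$ factors by $\kappa m$. Then integrate the absolute
values of the tree factors, removing one leaf at a time. Each contributes at most
$\kappa$, so the term is at most
\[
(\kappa m)^{6-v+c}\kappa^{v-c}\le\kappa^6m^3\,m^{6-v}.
\]
There are at most $\binom nv v^{12}\le6^{12}n^v$ terms with $v\le 6$ vertices. Hence
\[
\E U^6\le6^{12}\kappa^6m^3\sum_{v=2}^6(m/n)^{6-v}
\le6^{13}(1+\delta)^4\kappa^6m^3.\qedhere
\]
\end{proof}

Let $\ell=1/m$ with $1\le m\le\Delta_n$, and let $B=\|h\|_\infty\no K^2$. By the
Cauchy--Schwarz inequality and Fubini's theorem, the function
$w(x,y)=\langle K_\ell(\cdot-x),K_\ell(\cdot-y)\rangle$ satisfies
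\[
|w(x,y)|\le m\nt K^2,\qquad
\E|w(x,\Gamma_1)|\le\|h\|_\infty\int|w(x,y)|\,dy\le B .
\]
Its centred version
\begin{align*}
g(x,y)&=\big\langle K_\ell(\cdot-x)-K_\ell\star h,\ K_\ell(\cdot-y)-K_\ell\star h\big\rangle\\
&=w(x,y)-\E w(x,\Gamma_1)-\E w(\Gamma_1,y)+\E w(\Gamma_1,\Gamma_2)
\end{align*}
differs from $w$ by at most $3B$. So Lemma~\ref{lem:six} applies to $g$ with
$\kappa=\nt K^2+4B$. Call $U_m$ the resulting sum. Separating the diagonal terms
gives
\[
n\nt{Z_\ell}^2=\frac1n\sum_{i,j=1}^ng(\Gamma_i,\Gamma_j)\le m\nt K^2+3B+U_m .
\]
Put $\lambda=2\epsilon\nt K^2$. We have $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$, and
$(u-y)_+\le u^6/y^5$ for $u\in\R$, $y>0$. Therefore
\[
nS^2\le\max_{m\le\Delta_n}\,(3B+U_m-\lambda m)_+
\le3B+\sum_{m=1}^{\Delta_n}\frac{U_m^6}{(\lambda m)^5}.
\]
Taking expectations,
\[
n\,\E S^2\le3B+6^{13}(1+\delta)^4\kappa^6\lambda^{-5}\sum_{m\ge1}m^{-2}=:C_*,
\]
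which proves the proposition. \qed

\subsection{Proof of Theorem \ref{th:oracle}}

Work on $\{M_T=n\}$, fix $\ell\in H_n$, and write $b_\ell=\nt{K_\ell\star h-h}$.
For $\ell'\in H_n$,
\[
K_\ell\star\hat h_{\ell'}-\hat h_{\ell'}
=K_{\ell'}\star(K_\ell\star h-h)+K_\ell\star Z_{\ell'}-Z_{\ell'} .
\]
By Young's inequality, this has norm at most
$\no Kb_\ell+(1+\no K)\nt{Z_{\ell'}}$. Hence
\[
A(\ell)\le\no Kb_\ell+(1+\no K)S .
\]
Since $K_\ell\star\hat h_{\hat\ell}=K_{\hat\ell}\star\hat h_\ell$, the triangle
inequality and the definitions of $A$ and $\hat\ell$ give
\[
\nt{\hat h-\hat h_\ell}\le A(\ell)+V(\hat\ell)+A(\hat\ell)+V(\ell)
\le2A(\ell)+2V(\ell).
\]
Also $\nt{\hat h_\ell-h}\le b_\ell+\nt{Z_\ell}\le b_\ell+V(\ell)+S$. Altogether,
\[
\nt{\hat h-h}\le(1+2\no K)b_\ell+3V(\ell)+(3+2\no K)S
\le3\chi\Big(b_\ell+\frac{\nt K}{\sqrt{n\ell}}+S\Big).
\]
Squaring and applying Proposition~\ref{prop:uniform} yields \eqref{eq:oracle-n}. To
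get \eqref{eq:oracle-T}, fix $\ell\in H$, use $1/n\le2/(1+n)$, and average over
$n\ge n_0$ with Proposition~\ref{prop:M}\,i). \qed

\subsection{Proof of Theorem \ref{th:upper}}

Let $h\in\Hol_\R(\beta,L)$ and
$r_y(x)=h(x+y)-\sum_{j=0}^kh^{(j)}(x)y^j/j!$. The Taylor--Lagrange formula, or the
definition of the class if $k=0$, gives $|r_y(x)|\le L|y|^\beta$. Since $h$ vanishes
on $(-\infty,0]$, we have $h(y)=r_y(0)$, and so $\|h\|_\infty\le L$. Moreover $r_y$
vanishes outside $[0,1]\cup[-y,1-y]$, so $\nt{r_y}\le\sqrt2\,L|y|^\beta$. The moment
conditions on $K$ and Minkowski's inequality now give
\[
\nt{K_\ell\star h-h}=\Big\|\int K(u)\,r_{-\ell u}\,du\Big\|_2
\le\sqrt2\,L\,\ell^\beta\int|u|^\beta|K(u)|\,du .
\]

For $n\ge1$, let $m$ be the largest power of two not exceeding
$\max(1,\delta n^{1/(2\beta+1)})$. Then $1/m\in H_n$ and
$\delta/2\le m\,n^{-1/(2\beta+1)}\le1+\delta$. Taking $\ell=1/m$ in
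\eqref{eq:oracle-n}, we obtain
\[
\E\big[\nt{\hat h-h}^2\mid M_T=n\big]\le C(1+n)^{-s},
\qquad s=\frac{2\beta}{2\beta+1},
\]
for some $C\ge L$ depending only on $\delta,\epsilon,K,\beta,L$. This also holds
for $n=0$, where the loss is $\nt h^2\le\|h\|_\infty\le L$. As $s<1$,
Proposition~\ref{prop:M}\,ii) with $n_0=0$ or $n_0=1$ gives the theorem, with
$C_3=(2\beta+1)C$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

\noindent\textbf{Construction of a family of kernels.}
Choose $h_0\in\Hol_I(\beta,L_0)$ with $L_0<L$; if $I=(0,1)$, take the uniform
density. Being symmetric and continuous on $(0,1)$, $h_0$ is at least some $\mu>0$
on an interval $(a,a+\tau)\subset(0,\frac12)$ and on its reflection about
$\frac12$. Fix a smooth function $\psi$ with compact support in $(0,\tau)$ such that
$\int\psi=0$ and $\nt\psi=1$. Let
$c_\psi=2\max_{0\le r\le k+1}\|\psi^{(r)}\|_\infty$, and fix $\eta>0$ so small that
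\[
c_\psi\eta\le\min(\mu,L-L_0),\qquad 8N_0\eta^2\le\mu .
\]
None of these choices involves $T$. Now let $D=\lceil e^{RT/(2\beta+1)}\rceil$. For
$1\le j\le D$ and $\theta\in\{-1,1\}^D$, put
$\psi_j(x)=\psi(D(x-a)-(j-1)\tau)$ and
\[
f_j(x)=\eta D^{-\beta}\big(\psi_j(x)+\psi_j(1-x)\big),
\qquad h_\theta=h_0+\sum_{j=1}^D\theta_jf_j .
\]
The $2D$ bumps have integral zero and disjoint supports, on which $h_0\ge\mu$. Hence
$F=h_\theta-h_0$ satisfies $\|F^{(r)}\|_\infty\le\frac12c_\psi\eta D^{r-\beta}$ for
$0\le r\le k+1$. The case $r=0$ shows that $h_\theta\ge0$, so $h_\theta$ is a
division kernel. The cases $r=k$ and $r=k+1$ give
\[
|F^{(k)}(x)-F^{(k)}(y)|\le c_\psi\eta D^{k-\beta}\min(1,D|x-y|)
\le(L-L_0)|x-y|^{\beta-k},
\]
so $h_\theta\in\Hol_I(\beta,L)$. The $f_j$ are orthogonal, and
\begin{equation}\label{eq:sigma}
\sigma^2:=\nt{f_j}^2=2\eta^2D^{-2\beta-1}\le\frac{\mu}{4N_0e^{RT}} .
\end{equation}
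Given an estimator $\tilde h$, let $t_j=\langle\tilde h-h_0,f_j\rangle/\sigma^2$.
By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\nt{\tilde h-h_\theta}^2\ge\sigma^2\sum_{j=1}^D(t_j-\theta_j)^2 .
\end{equation}

\noindent\textbf{The error on one sign.}
Let $q_+,q_-$ be probability densities and let $t$ be a real statistic. Multiply
$2\le|t-1|+|t+1|$ by $\sqrt{q_+q_-}$, integrate, apply the Cauchy--Schwarz
inequality to each term, and square. This gives
\begin{equation}\label{eq:two}
\frac12\int(t-1)^2q_++\frac12\int(t+1)^2q_-\ge\Big(\int\sqrt{q_+q_-}\Big)^2 .
\end{equation}
Let $\theta^+$ and $\theta^-$ differ only in coordinate $j$, with
$\theta_j^\pm=\pm1$. The two kernels equal $h_0\pm f_j$ on the support of $f_j$ and
agree elsewhere, so
\[
\int\sqrt{h_{\theta^+}h_{\theta^-}}
=1-\int\Big(h_0-\sqrt{h_0^2-f_j^2}\Big)\ge1-\frac{\sigma^2}{\mu}.
\]
Write $\E_\theta$ for the expectation when $h=h_\theta$. By \eqref{eq:indep}, given
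$W$ the statistic $t_j$ is a function of $M_T$ independent variables with density
$h_\theta$. Apply \eqref{eq:two} to the two product densities, for which
$\int\sqrt{q_+q_-}$ factorizes:
\[
\frac12\E_{\theta^+}\big[(t_j-1)^2\mid W\big]
+\frac12\E_{\theta^-}\big[(t_j+1)^2\mid W\big]
\ge\Big(1-\frac{\sigma^2}{\mu}\Big)^{2M_T}\ge1-\frac{2\sigma^2M_T}{\mu}.
\]
The law of $W$ is the same under both kernels. By \eqref{eq:sigma} and
Proposition~\ref{prop:M}\,iii), the right-hand side has mean at least $\frac12$,
with or without conditioning on $M_T\ge1$.

\medskip
\noindent\textbf{Conclusion.}
Grouping the vectors $\theta$ into such pairs, we see that for each $j$ the average
of $\E_\theta(t_j-\theta_j)^2$ over $\theta\in\{-1,1\}^D$ is at least $\frac12$. By
\eqref{eq:bessel} and $D\le2e^{RT/(2\beta+1)}$,
\[
\max_\theta\E_\theta\nt{\tilde h-h_\theta}^2\ge\frac{D\sigma^2}{2}
=\eta^2D^{-2\beta}\ge4^{-\beta}\eta^2\exp\Big(-\frac{2\beta}{2\beta+1}RT\Big),
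\]
and likewise conditionally on $M_T\ge1$. This is the theorem, with
$C_4=4^{-\beta}\eta^2$. \qed

\end{document}
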